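\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Statistical Models with a Helstrom Matrix:\\
a Characterization of Finite-Dimensional\\ Jordan and Quantum State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter estimation is studied on an arbitrary finite-dimensional convex state space, with every mathematically consistent measurement allowed. We prove that the Fisher information matrices of the measurements have a least upper bound at every interior state if and only if the state space is that of a Euclidean Jordan algebra. The same property for a locally tomographic composite of two samples singles out complex quantum theory with superselection sectors. The collective Cram\'er-Rao type bound, taken over all joint measurements that are nonnegative on product states, is obtained in single-letter form. It is free of trade-offs between parameters exactly in the Jordan case.
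\end{abstract}

\section{Introduction}

When the experimenter may choose the measurement, a statistical model has many Fisher information matrices $J^M$, one for each measurement $M$. In general no single matrix summarizes them. Suppose, for example, that there are two coins of unknown bias and that each trial allows only one of them to be tossed. The available matrices then have many minimal upper bounds, but no least one.

Quantum physics is different. Helstrom's matrix \cite{Hel} dominates every $J^M$, and in each direction of the parameter space some measurement attains it \cite{BC}. It is thus the least upper bound of the $J^M$, although in general no measurement attains it in all directions at once.

Following Nagaoka \cite{Nag}, Hayashi and Matsumoto \cite{HM} treated a quantum model as a statistical model with a measurement degree of freedom. They gave a single-letter bound for adaptive measurements (see also \cite{GM}) and a limiting expression for collective ones. The optimal collective error was later identified, under various assumptions, with Holevo's bound \cite{YFG,YCH}. The definitions in \cite{HM} make sense for any convex set of states, which is the setting of the first chapter of \cite{Hol}. So one may ask which of these statistical models behave as quantum physics does, and what the collective bound is for the others.

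In this paper both questions are answered for finite-dimensional state spaces on which all consistent measurements are allowed. The main result, Theorem \ref{main}, says that the least upper bound exists at all interior states only for the state spaces of Euclidean Jordan algebras. By \cite{JNW}, these are direct sums of real, complex and quaternionic quantum systems, Euclidean balls, and one exceptional system. No symmetry, spectral decomposition, self-duality or smoothness is assumed. If the least upper bound exists for a locally tomographic composite of two samples, only complex quantum systems and their direct sums remain (Theorem \ref{complex}).

We then evaluate the limiting expression of \cite{HM} for every finite-dimensional state space, when all joint measurements that are nonnegative on product states are admitted (Theorem \ref{coll}). This gives a second characterization: the collective bound is described by one matrix, for all weights, exactly in the Jordan case (Theorem \ref{second}). For density matrices this class is larger than the class of quantum measurements, and the bound is given by the real part of the right logarithmic derivative (RLD) Fisher information. All bounds in the paper concern locally unbiased estimators at interior states.

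The hope of explaining quantum theory by statistical distinguishability goes back to Wootters \cite{Woo}. That Jordan algebras carry a Helstrom type metric is known; see e.g.\ \cite{CJS}. The converse appears to be new. Earlier characterizations of Jordan state spaces use homogeneity and self-duality (Koecher and Vinberg, see \cite{FK}), facial or spectral structure \cite{AS,BH}, gauge-reversing maps \cite{Wal}, or sequential products \cite{vdW}. Arai and Hayashi \cite{AH} characterize quantum theory by comparing discrimination errors with the quantum formula. The passage from Jordan to complex algebras by local tomography follows \cite{HO,BW,vdW}. That measurements positive only on product states can outperform quantum ones was shown for pure state discrimination in \cite{AYH}.

\section{Preliminaries}

A \emph{system} is a triple $(A,A_+,u)$. Here $A$ is a real vector space of finite dimension $D\ge2$, $A_+$ is a closed convex cone that contains no line, and $u\in\inte A_+$. With $A_+^*\subset A^*$ the dual cone, the state space is
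\[
K=\{\sigma\in A_+^*\mid \sigma(u)=1\}.
\]
Every compact convex set of dimension $D-1$ arises in this way, with $A$ the space of affine functions on it. The interior of $K$ means its relative interior.

A \emph{measurement} is a finite family $M=(E_k)$ in $A_+$ with $\sum_kE_k=u$. Zero elements are always dropped. The outcome $k$ has probability $\sigma(E_k)$. Every such family is allowed; this is often called the no-restriction hypothesis.

A \emph{model} is a differentiable family $\rho_\theta$ of interior states, with $\theta$ in an open subset of $\R^m$, whose derivatives $\partial_j\rho_\theta$ are linearly independent. The Fisher information matrix of $M$ is
\[
J^M_\theta=\left[\sum_k\frac{\partial_i\rho_\theta(E_k)\,\partial_j\rho_\theta(E_k)}{\rho_\theta(E_k)}\right]_{ij}.
\]
An estimator $(\hat\theta,M)$ is locally unbiased at $\theta$ if its mean equals $\theta$ there and the derivative of its mean is the identity matrix. When $J^M_\theta$ is invertible, there is such an estimator with mean square error matrix $V_\theta[\hat\theta,M]=(J^M_\theta)^{-1}$. For a weight matrix $G\ge0$, put
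\[
C_\theta(G)=\inf\{\Tr G\,V_\theta[\hat\theta,M]\mid(\hat\theta,M)\text{ is locally unbiased at }\theta\}.
\]
This is the adaptive bound of \cite{HM}.

A \emph{Helstrom matrix} at $\theta$ is a least upper bound of the $J^M_\theta$. That is, it is a real symmetric matrix which dominates every $J^M_\theta$ in the positive semidefinite order, and which is dominated by every other matrix with this property.

A \emph{Euclidean Jordan algebra} is a finite-dimensional inner product space with a commutative unital product $x\circ z=L_xz$, such that each $L_x$ is symmetric and commutes with $L_{x^2}$. A system is \emph{Jordan} if $A_+$ is the cone of squares of such a product with unit $u$. We use the following standard facts \cite[Chapters III--V]{FK}.
\begin{itemize}
\item[(J.1)] Every $x$ is a real combination of orthogonal idempotents with sum $u$. The map $U_x=2L_x^2-L_{x^2}$ sends $A_+$ into itself.
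\item[(J.2)] The cone of squares is self-dual and homogeneous. Hence it and its dual cone each give a Jordan system, whichever interior point is taken as the unit.
\item[(J.3)] Orthogonal idempotents $p_1,\dots,p_r$ with sum $u$ give the Peirce decomposition $A=\bigoplus_{i\le j}A_{ij}$, where $L_{p_k}$ acts on $A_{ij}$ as $(\delta_{ki}+\delta_{kj})/2$. For $r=2$, we have $A_{11}\circ A_{22}=0$; the inequality $0\le b\le p_1$ implies $b\in A_{11}$; and $L_b$ commutes with $L_{p_1}$ for $b\in A_{11}+A_{22}$.
\item[(J.4)] There are such families with $\dim A_{ii}=1$ for all $i$, called frames. For a frame and $i\neq j$, we have $A_{ij}\ne0$ exactly when $p_i$ and $p_j$ lie in the same simple summand. Then $\dim A_{ij}$ depends only on the summand. If it equals $2$, the summand is an algebra of complex Hermitian matrices.
\end{itemize}

\section{The Helstrom matrix}

\begin{thm}\label{main}
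For a finite-dimensional system with all measurements allowed, the following are equivalent.
\begin{itemize}
\item[\rm(a)] The system is Jordan.
\item[\rm(b)] Every model has a Helstrom matrix at every point.
\item[\rm(c)] Every model with $m\le2$ has a Helstrom matrix at every point.
\end{itemize}
\end{thm}

The main work is to prove that (c) implies (a). We attach a bilinear product to each interior state, and show that it is commutative at the state where the determinant of the Helstrom matrix is smallest. There it turns out to be a Jordan product.

\subsection{The largest Fisher information}

For $u\in A_+$, $\rho\in\inte A_+^*$ and $v\in A^*$, with no normalization assumed, define
\begin{equation}\label{F}
F(u,\rho;v)=\sup\Big\{\sum_k\frac{v(E_k)^2}{\rho(E_k)}\ \Big|\ E_k\in A_+,\ \sum_kE_k=u\Big\}.
\end{equation}
For a model and $a\in\R^m$ we have $\sup_Ma^TJ^M_\theta a=F(u,\rho_\theta;\sum_ja_j\partial_j\rho_\theta)$. The next duality is of the same kind as Hayashi's linear programming bound \cite{Hay}.

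\begin{lem}\label{dual}
The supremum in {\rm(\ref{F})} is attained, and $F$ is concave and positively homogeneous in $u$. For $u\in\inte A_+$, the function $\sqrt F$ is a norm in $v$, and
\begin{equation}\label{Y}
F(u,\rho;v)=\min\{Y(u)\mid Y-2tv+t^2\rho\in A_+^*\text{ for all }t\in\R\}.
\end{equation}
The minimizers $Y\in A^*$ are the supergradients of $F(\cdot,\rho;v)$ at $u$.
\end{lem}

\begin{proof}
The set $\{(E,v(E)^2)\mid E\in A_+,\ \rho(E)=1\}$ is compact, and so is its convex hull. For $u\neq0$, the greatest height of this hull above $u/\rho(u)$ is $F/\rho(u)$. This gives attainment. Homogeneity is clear, and joining two decompositions shows that $F$ is superadditive in $u$, hence concave.

The function $\sqrt F$ is a supremum of seminorms. It is a norm for interior $u$, because a small multiple of any $E\in A_+$ belongs to a measurement.

Minimizing over $t$, we see that the constraint in (\ref{Y}) says $Y(E)\ge v(E)^2/\rho(E)$ for all nonzero $E\in A_+$. Equivalently, $Y\ge F(\cdot,\rho;v)$ on $A_+$. The linear majorants of a homogeneous concave function that touch it at $u$ are its supergradients, and these exist at interior points.
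\end{proof}

A \emph{resolution} of $x\in A$ is a measurement $(E_k)$ together with real numbers $y_k$ such that $\sum_ky_kE_k=x$. In other words, it is an unbiased estimator of $\sigma(x)$. Put
\[
N(\rho;x)=\inf\Big\{\sum_ky_k^2\rho(E_k)\ \Big|\ (y_k,E_k)\text{ is a resolution of }x\Big\}.
\]
This is concave in $\rho$, being an infimum of linear functions. Mixing resolutions shows that it is convex in $x$. If $-cu\le x\le cu$ with $c>0$, the measurement $(u\pm x/c)/2$ gives $N(\rho;x)\le c^2\rho(u)$. Maximization over the $y_k$ gives
\begin{equation}\label{leg}
F(u,\rho;v)=\sup_x\{2v(x)-N(\rho;x)\}.
\end{equation}
By convex duality, $F$ is a quadratic form in $v$ if and only if $N$ is one in $x$, and then the two forms are mutually inverse. The definitions also give
\begin{equation}\label{shift}
\begin{split}
F(u,\rho;v+c\rho)&=F(u,\rho;v)+2c\,v(u)+c^2\rho(u),\\
N(\rho;x+cu)&=N(\rho;x)+2c\,\rho(x)+c^2\rho(u).
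\end{split}
\end{equation}

\begin{lem}\label{norm}
The square of a norm on $\R^m$ is the pointwise infimum of the quadratic forms that dominate it.
\end{lem}

\begin{proof}
Fix $a\ne0$, and write $z=\lambda a+w$ with $w\perp a$. There is $c$ such that $\|w\|^2\le c\,w^Tw$. For every $\epsilon>0$,
\[
\|z\|^2\le(1+\epsilon)\lambda^2\|a\|^2+(1+1/\epsilon)\,c\,w^Tw .
\]
The right side is a quadratic form in $z$ whose value at $a$ is $(1+\epsilon)\|a\|^2$.
\end{proof}

Therefore a model has a Helstrom matrix at $\theta$ exactly when $F(u,\rho_\theta;\cdot)$ is quadratic on the span of the $\partial_j\rho_\theta$.

In a Jordan system $U_{x-yu}=U_x-2yL_x+y^2I$. So every resolution of $x$ satisfies
\[
\sum_ky_k^2E_k-x^2=\sum_kU_{x-y_ku}E_k\in A_+,
\]
and the left side vanishes for the resolution in (J.1). Hence
\begin{equation}\label{jor}
N(\rho;x)=\rho(x^2).
\end{equation}
This proves that (a) implies (b), and (b) clearly implies (c).

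If (c) holds, then at every interior state $F$ satisfies the parallelogram law on $\{v\mid v(u)=0\}$. It is therefore quadratic on this subspace, and on all of $A^*$ by (\ref{shift}). Rescaling $\rho$, we obtain the first of the following two conditions. The second will be needed in Section \ref{sec:corr}.
\begin{itemize}
\item[(Q.1)] For one fixed $u\in\inte A_+$ and all $\rho\in\inte A_+^*$, the function $F(u,\rho;\cdot)$ is quadratic.
\item[(Q.2)] For one fixed $\rho\in\inte A_+^*$ and all $u\in\inte A_+$, the function $F(u,\rho;\cdot)$ is quadratic.
\end{itemize}
By (J.2), Theorem \ref{main} is reduced to the next statement, which is proved in Subsection \ref{sec:proof}.

\begin{thm}\label{rigid}
If {\rm(Q.1)} or {\rm(Q.2)} holds, then $A_+$ is the cone of squares of a Euclidean Jordan algebra.
\end{thm}

\subsection{Measurements which achieve the bound}

Fix interior $u$ and $\rho$ for which $F$ is quadratic. Write $\ip xz=N(\rho;x,z)$ for the inner product obtained by polarizing $N$, write $|x|$ for its norm, and put $x^\flat=\ip x\cdot\in A^*$. Then $F(u,\rho;x^\flat)=|x|^2$, and $u^\flat=\rho$ by (\ref{shift}).

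Call a resolution of $x$ \emph{optimal} if $\sum_ky_k^2\rho(E_k)=|x|^2$. Every $x$ has one. Indeed, take a measurement that attains (\ref{F}) for $v=x^\flat$, and put $y_k=v(E_k)/\rho(E_k)$ and $x'=\sum_ky_kE_k$. Then
\[
\ip x{x'}=|x|^2,\qquad |x'|^2\le\sum_ky_k^2\rho(E_k)=|x|^2,
\]
so $x'=x$.

A \emph{certificate} at $(u,\rho)$ is a linear map $E\mapsto T_E$, from $A$ to the symmetric operators on $(A,\ip\cdot\cdot)$, such that
\begin{equation}\label{T}
T_u=I,\qquad T_Eu=E,\qquad T_E\ge0\ \text{ for }E\in A_+ .
\end{equation}
Given a certificate, define quadratic maps $P,Q:A\to A$ by
\[
P(x)=T_xx,\qquad \ip{Q(x)}z=\ip x{T_zx}.
\]

\begin{lem}\label{cert}
Let $T$ be a certificate and $(y_k,E_k)$ an optimal resolution of $x$. Then
\begin{equation}\label{eig}
T_{E_k}x=y_kE_k,\qquad P(x)=\sum_ky_k^2E_k,
\end{equation}
and
\begin{equation}\label{kad}
\ip{P(x)}{Q(x)-P(x)}\ge0 .
\end{equation}
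There is at most one certificate at $(u,\rho)$.
\end{lem}

\begin{proof}
By (\ref{T}),
\[
\sum_k\ip{x-y_ku}{T_{E_k}(x-y_ku)}=|x|^2-2|x|^2+\sum_ky_k^2\rho(E_k)=0 .
\]
Since $T_{E_k}\ge0$, we get $T_{E_k}(x-y_ku)=0$. This is the first identity in (\ref{eig}). Multiplying by $y_k$ and summing gives the second. Next, as in Kadison's inequality,
\[
T_{P(x)}-T_x^2=\sum_k(y_kI-T_x)\,T_{E_k}\,(y_kI-T_x)\ge0 .
\]
Evaluating this form at the vector $x$ gives (\ref{kad}).

By (\ref{eig}), all certificates have the same $P$, and hence the same polarization $P(x,z)=(T_xz+T_zx)/2$. The identity $\ip x{T_zx}=2\ip x{P(x,z)}-\ip{P(x)}z$ then determines $T$.
\end{proof}

\subsection{Regularity}

Assume (Q.1) or (Q.2), and call the pairs $(u,\rho)$ that occur in this condition \emph{admissible}. The differentiability we need follows from the condition itself.

\begin{lem}\label{reg}
Every admissible pair has a certificate. Under {\rm(Q.1)}, the function $N(\cdot\,;x)$ is differentiable at $\rho$, with gradient $P(x)$. Under {\rm(Q.2)}, the function $F(\cdot,\rho;v)$ is differentiable at $u$, with gradient $Q(x)^\flat$, where $x^\flat=v$.
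\end{lem}

\begin{proof}
Consider the matrix of $N$ as a function of $\rho$ under (Q.1), and the matrix of $F$ as a function of $u$ under (Q.2). Its entries in a fixed basis are linear combinations of concave functions. So it is continuous, and it is differentiable almost everywhere. We first work at a point of differentiability.

\emph{Step 1. The minimizer $Y=Y_v$ in {\rm(\ref{Y})} is unique and quadratic in $v$.} Under (Q.2) this follows from Lemma \ref{dual}, since $Y_v$ is the derivative in $u$ of a quadratic form in $v$.

Under (Q.1), let $q(x,z)\in A$ be the gradient of $N(\cdot\,;x,z)$ at $\rho$. It is bilinear in $x,z$. Let $(y_k,E_k)$ be an optimal resolution of $x$. The linear function $\sigma\mapsto\sum_ky_k^2\sigma(E_k)$ dominates $N(\cdot\,;x)$ and touches it at $\rho$. Hence $q(x,x)=\sum_ky_k^2E_k$.

Let $v=x^\flat$, and let $Y$ be any minimizer in (\ref{Y}). Then
\[
\sum_k(Y-2y_kv+y_k^2\rho)(E_k)=|x|^2-2|x|^2+|x|^2=0 .
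\]
So the nonnegative polynomial $s\mapsto(Y-2sv+s^2\rho)(E_k)$ vanishes at $y_k$, and equals $\rho(E_k)(s-y_k)^2$. Put
\[
\gamma(t)=\rho+2tv+t^2Y,\qquad v_t=v+tY .
\]
The constraint in (\ref{Y}) shows that $\gamma(t)\in A_+^*$ for all real $t$. Also
\[
\gamma(t)(E_k)=\rho(E_k)(1+ty_k)^2,\qquad v_t(E_k)=\rho(E_k)\,y_k(1+ty_k).
\]
Let $t$ be small, so that $\gamma(t)$ is interior. We have $Y\in A_+^*$, and $Y-2sv_t+s^2\gamma(t)=s^2\gamma(t-1/s)\in A_+^*$ for $s\ne0$. By Lemma \ref{dual},
\[
F(u,\gamma(t);v_t)\le Y(u)=|x|^2 .
\]
On the other hand, $x_t=\sum_k\frac{y_k}{1+ty_k}E_k$ satisfies $v_t(x_t)=|x|^2$ and $N(\gamma(t);x_t)\le|x|^2$. Thus $x_t$ attains the supremum in (\ref{leg}) for $\gamma(t)$ and $v_t$. As $N(\gamma(t);\cdot)$ is quadratic, this means
\[
v_t(z)=N(\gamma(t);x_t,z)\qquad(z\in A).
\]
Differentiation at $t=0$ gives
\[
Y(z)=2\ip x{q(x,z)}-\ip{q(x,x)}z .
\]
This determines $Y$ and is quadratic in $x$.

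\emph{Step 2. The certificate.} Define symmetric operators $T_E$ by $\ip x{T_Ex}=Y_{x^\flat}(E)$. Since $Y_v\in A_+^*$ and $Y_{x^\flat}(u)=|x|^2$, we have $T_E\ge0$ on $A_+$ and $T_u=I$. Replacing $t$ by $t-c$ in (\ref{Y}) and using uniqueness, we find $Y_{v+c\rho}=Y_v+2cv+c^2\rho$. The term linear in $c$ reads $\ip x{T_Eu}=\ip xE$. So $T$ is a certificate. The gradients at this point are as stated, by Step 1 and (\ref{eig}).

\emph{Step 3. All other points.} If $-cu\le E\le cu$, then $-cI\le T_E\le cI$. So certificates are locally bounded as the admissible pair varies. A limit of certificates is a certificate, because the inner product varies continuously. Hence a certificate exists at every admissible pair, and by uniqueness it depends continuously on the pair.

Let $f$ be the concave function in the statement and $g$ its stated gradient. Then $g$ is continuous, and it is a supergradient on a dense set, hence everywhere. The inequalities
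\[
g(b)(b-a)\le f(b)-f(a)\le g(a)(b-a)
\]
now show that $f$ is differentiable with gradient $g$.
\end{proof}

For an orthonormal basis $e_1,\dots,e_D$ of $A$, put $\bar P=\sum_iP(e_i)$ and $\bar Q=\sum_iQ(e_i)$. We select a good point by maximizing a determinant, as one does for John's ellipsoid or a D-optimal design.

\begin{lem}\label{bal}
At some admissible pair, $\bar P\in\R u$ or $\bar Q\in\R u$.
\end{lem}

\begin{proof}
Under (Q.1), the positive definite forms $N(\rho;\cdot)$ are bounded for $\rho$ in the interior of $K$. If $\rho_0$ is a boundary point, there is $E\neq0$ with $0\le E\le u$ and $\rho_0(E)=0$. The measurement $(E,u-E)$ gives $N(\rho;E)\le\rho(E)\to0$ as $\rho\to\rho_0$. So the determinant of $N$ in a fixed basis tends to zero at the boundary, and has an interior maximum. By Lemma \ref{reg}, its logarithmic derivative in the direction $v$ is $v(\bar P)$. At the maximum this vanishes whenever $v(u)=0$. Hence $\bar P\in\R u$.

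Under (Q.2), the forms $F(u,\rho;\cdot)$ are bounded on $\{u\in A_+\mid\rho(u)=1\}$. For a boundary point $u_0$ there is $v\ne0$ with $0\le v\le\rho$ and $v(u_0)=0$. By (\ref{F}), $F(u,\rho;v)\le v(u)\to0$ as $u\to u_0$. So the determinant of $F$ has an interior maximum. There $\ip{\bar Q}E=0$ whenever $\rho(E)=\ip uE=0$. Hence $\bar Q\in\R u$.
\end{proof}

\subsection{Proof of the characterization}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Work at the pair given by Lemma \ref{bal}. We first show that $T_xz=T_zx$. Put
\[
t_{abc}=\ip{e_b}{T_{e_a}e_c},\qquad p_{abc}=\tfrac12(t_{bca}+t_{cab}),\qquad r=t-p .
\]
These tensors are symmetric in $b,c$, and
\[
Q(x)_a=\sum_{b,c}t_{abc}x_bx_c,\qquad P(x)_a=\sum_{b,c}p_{abc}x_bx_c .
\]
The tensors $t$ and $p$ have the same full symmetrization, namely $(t+2p)/3=p+r/3$. So $r$ is orthogonal to all fully symmetric tensors, and in particular
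\[
\sum_{a,b,c}p_{abc}r_{abc}=-\frac13\sum_{a,b,c}r_{abc}^2 .
\]
Average (\ref{kad}) over a standard Gaussian vector $x$, using $\E[x_bx_cx_dx_e]=\delta_{bc}\delta_{de}+\delta_{bd}\delta_{ce}+\delta_{be}\delta_{cd}$. The result is
\begin{equation}\label{avg}
0\le\ip{\bar P}{\bar Q-\bar P}-\frac23\sum_{a,b,c}r_{abc}^2 .
\end{equation}
By (\ref{T}), $\ip u{P(x)}=|x|^2=\ip u{Q(x)}$, so $\bar Q-\bar P$ is orthogonal to $u$. If $\bar P\in\R u$, the first term in (\ref{avg}) is zero. If $\bar Q\in\R u$, it equals $-|\bar Q-\bar P|^2$. In both cases $r=0$, and so $t=p+r/3$ is fully symmetric.

Thus $x\circ z=T_xz$ is a commutative product with unit $u$ and with symmetric multiplication operators.

Take an optimal resolution of $x$, and merge outcomes so that the $y_k$ are distinct. By (\ref{eig}), $T_xE_k=T_{E_k}x=y_kE_k$. Hence the $E_k$ are mutually orthogonal, and $|E_k|^2=\ip{E_k}u=\rho(E_k)$. It follows that for any real numbers $c_k$, the family $(c_k,E_k)$ is an optimal resolution of $z=\sum_kc_kE_k$. Applying (\ref{eig}) to $z=E_l$ gives
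\[
E_k\circ E_l=\delta_{kl}E_k .
\]
In particular $x^2=\sum_ky_k^2E_k\in A_+$. Conversely, if $x\in A_+$, then $y_k|E_k|^2=\ip{E_k}{T_xE_k}\ge0$, and $x$ is the square of $\sum_k\sqrt{y_k}E_k$. So $A_+$ is the cone of squares.

The Jordan identity now follows by a classical argument (cf.\ \cite{JNW}). For every $x$ we have $x^2\circ x^2=x\circ(x\circ x^2)$, since both sides equal $\sum_ky_k^4E_k$. Differentiation of this polynomial identity gives
\[
4T_{x^2}T_x=T_{x\circ x^2}+T_xT_{x^2}+2T_x^3 .
\]
Subtracting the transpose, we get $5(T_{x^2}T_x-T_xT_{x^2})=0$.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Use of correlation between samples}\label{sec:corr}

\subsection{Two samples}

A \emph{two-sample system} is a system $(B,B_+,u\otimes u)$ with $B=A\otimes A$, such that $E\otimes E'\in B_+$ for $E,E'\in A_+$, and $\sigma\otimes\sigma'\in B_+^*$ for $\sigma,\sigma'\in K$. The condition $B=A\otimes A$ is local tomography: joint states are determined by product measurements.

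\begin{thm}\label{complex}
A finite-dimensional system admits a two-sample system satisfying condition {\rm(b)} of Theorem {\rm\ref{main}} if and only if it is isomorphic to a direct sum of complex Hermitian matrix algebras, with the positive semidefinite cone and the identity as unit.
\end{thm}

\begin{proof}
For complex matrices, take the usual tensor product.

Conversely, let $B$ satisfy (b), so that $B$ is Jordan. Let $\rho,\sigma$ be interior states. Then $\rho\otimes\sigma$ is interior to the cone generated by product states, hence to $B_+^*$. The positive maps $E\mapsto E\otimes u$ and $\mathrm{id}\otimes\sigma$ turn resolutions of $x$ into resolutions of $x\otimes u$ and back. Therefore
\[
N_B(\rho\otimes\sigma;x\otimes u)=N(\rho;x).
\]
So $N$ is quadratic and $A$ is Jordan. Interior product states span $B^*$, so (\ref{jor}) gives $(x\otimes u)^2=x^2\otimes u$. The same holds for the other factor.

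Let $e,f$ be idempotents of $A$, and apply (J.3) to the idempotents $e\otimes u$ and $(u-e)\otimes u$. The two terms of
\[
u\otimes f=e\otimes f+(u-e)\otimes f
\]
lie in the two diagonal Peirce spaces. Hence $(e\otimes u)\circ(u\otimes f)=e\otimes f$, and $L_{e\otimes u}$ commutes with $L_{u\otimes f}$. Idempotents span $A$, so both statements hold for all elements of $A$. Thus
\[
L_{x\otimes u}(z\otimes w)=L_{u\otimes w}L_{x\otimes u}(z\otimes u)=(x\circ z)\otimes w .
\]
So $L_{x\otimes u}=L_x\otimes I$, and likewise $L_{u\otimes x}=I\otimes L_x$.

Let $(p_i)$ be a frame of $A$. By (J.3), distinct elements $p_{ij}=p_i\otimes p_j$ have product zero. They sum to the unit, so they are idempotents. Denote their Peirce spaces by $B_{ij,kl}$. Comparing the joint eigenspaces of the operators $L_{p_i\otimes u}$ and $L_{u\otimes p_j}$, we find
\[
B_{ij,kj}=A_{ik}\otimes A_{jj},\qquad B_{ij,il}=A_{ii}\otimes A_{jl}.
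\]
In particular $\dim B_{ij,ij}=1$, so $(p_{ij})$ is a frame.

Suppose that $p_1,p_2$ lie in the same simple summand of $A$, and put $a=\dim A_{12}>0$. The same comparison gives
\[
B_{11,22}\oplus B_{12,21}=A_{12}\otimes A_{12}.
\]
By (J.4), the elements $p_{11},p_{12},p_{21},p_{22}$ lie in one simple summand of $B$, whose off-diagonal Peirce spaces all have dimension $a$. Hence $2a=a^2$, and $a=2$. So every simple summand of $A$ is $\R$ or a complex Hermitian matrix algebra.
\end{proof}

\subsection{The collective bound}

We return to an arbitrary system. An \emph{$n$-sample measurement} is a finite family $M_l\in A^{\otimes n}$ with sum $u^{\otimes n}$, each member of which is nonnegative on all product states $\sigma_1\otimes\dots\otimes\sigma_n$. This is the largest class that assigns consistent probabilities to independently prepared samples. Let $C^n_\theta(G)$ be the infimum of $\Tr GV_\theta$ over locally unbiased estimators based on such measurements of $\rho_\theta^{\otimes n}$.

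For $\rho\in K$ and $z\in A$, put
\[
S_\rho(z)=\max\Big\{\sum_k\lambda_k\,\sigma_k(z)^2\ \Big|\ \sigma_k\in K,\ \lambda_k\ge0,\ \sum_k\lambda_k\sigma_k=\rho\Big\}.
\]
This is the function (\ref{F}) for the cone $A_+^*$, with the roles of $u$ and $\rho$ exchanged.

\begin{thm}\label{coll}
For every model on a finite-dimensional system, every point $\rho=\rho_\theta$ and every $G\ge0$, the limit $C^\infty_\theta(G)=\lim_{n\to\infty}nC^n_\theta(G)$ exists. It is the infimum of $\Tr GV$ over real symmetric matrices $V$ and tuples $x=(x^1,\dots,x^m)\in A^m$ such that
\begin{equation}\label{feas}
\rho(x^j)=0,\qquad\partial_k\rho_\theta(x^j)=\delta^j_k,\qquad a^TVa\ge S_\rho(a\cdot x)\quad(a\in\R^m).
\end{equation}
\end{thm}

\begin{proof}
\emph{The lower bound.} We use a classical simulation of the samples, as in Matsumoto's reverse estimation \cite{Mat}. Given a locally unbiased estimator, define $x$ by
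\[
\sigma(x)=\sum_{i=1}^n\E\big[\hat\theta-\theta\ \big|\ \rho^{\otimes(i-1)}\otimes\sigma\otimes\rho^{\otimes(n-i)}\big]\qquad(\sigma\in K).
\]
Local unbiasedness gives the two equalities in (\ref{feas}).

Fix $a\neq0$, and put $s=S_\rho(a\cdot x)>0$. Draw $\sigma_1,\dots,\sigma_n$ independently from an ensemble that attains $s$, and measure their product. The outcome has the same law as under $\rho^{\otimes n}$. The variable $X=\sum_i\sigma_i(a\cdot x)$ satisfies
\[
\E[X^2]=ns,\qquad \E[X\,a\cdot(\hat\theta-\theta)]=s .
\]
By the Cauchy--Schwarz inequality, $n\,a^TV_\theta a\ge s$. So $nV_\theta$ and $x$ satisfy (\ref{feas}).

\emph{Achievability.} Let $V$ and $x$ satisfy (\ref{feas}). Then $V>0$, since $\sqrt{S_\rho}$ is a norm. Fix $\epsilon>0$, and put $W=(1+\epsilon)V$. The set
\[
O=\{\sigma\in K\mid(1+\epsilon)\rho-\sigma\in A_+^*\}
\]
is a neighbourhood of $\rho$ in $K$. For $\sigma\in O$, any decomposition of $\sigma/(1+\epsilon)$ extends to one of $\rho$. Hence
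\begin{equation}\label{near}
S_\sigma(a\cdot x)\le a^TWa\qquad(\sigma\in O).
\end{equation}

Let $Z$ be a centred Gaussian vector with covariance $W$. Consider nonzero nonnegative trigonometric polynomials $g_1,\dots,g_L$ on $\R^m$ with sum one. Let $J(g)$ be the Fisher information at $h=0$ of the probabilities $\pi_l(h)=\E\,g_l(h+Z)$. Note that $\nabla\pi_l(0)=\E[g_l(Z)W^{-1}Z]$.

We can make $J(g)$ arbitrarily close to $W^{-1}$. Indeed, for the indicators of a finite partition, this matrix is the second moment of the conditional expectation of $W^{-1}Z$. It is close to $W^{-1}$ for a fine partition. Restrict the indicators to a large cube, extend them periodically, and take Fej\'er means. This gives polynomials $g_l$ of the required kind, which approximate the indicators in $L^2$ of the law of $Z$.

Fix such $g_l$, and write $g_l(y)-1/L=\sum_tc_{l,t}e^{\mathrm it\cdot y}$. Here $t$ runs over a finite symmetric set, and $\sum_lc_{l,t}=0$. For $\sigma_1,\dots,\sigma_n\in K$, put
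\[
\bar\sigma=\frac1n\sum_i\sigma_i,\qquad y=\frac1{\sqrt n}\sum_i\sigma_i(x),\qquad\Sigma=\frac1n\sum_i\sigma_i(x)\sigma_i(x)^T,
\]
\[
H_l=\sum_tc_{l,t}\exp\big(\mathrm it\cdot y-\tfrac12t^T(W-\Sigma)t\big).
\]
As $\Sigma$ is bounded, $|H_l|\le\beta$ for a constant $\beta\ge1$ independent of $n$ and of the states. If $\bar\sigma\in O$, then $\Sigma\le W$ by (\ref{near}). In that case $H_l$ is a Gaussian average of $g_l-1/L$, and so $H_l\ge-1/L$.

Fix $0<\eta<1/2$. By the Stone--Weierstrass theorem, there is a finite real sum $\chi(\sigma)=\sum_jb_je^{\sigma(w_j)}$, with $w_j\in A$, such that
\[
0\le\chi\le1-\eta\ \text{ on }K,\qquad\chi(\rho)\ge1-2\eta,\qquad\chi\le\frac1{2L\beta}\ \text{ on }K\setminus O .
\]
Define
\begin{equation}\label{M}
M_l=\frac1Lu^{\otimes n}+\sum_{j,t}b_j\,c_{l,t}\,e^{-t^TWt/2}\Big(u+\frac{\mathrm it\cdot x}{\sqrt n}+\frac{w_j}n\Big)^{\otimes n}.
\end{equation}
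These tensors are real, and their sum is $u^{\otimes n}$. Expanding the logarithm, we have, uniformly on $K^n$,
\[
\prod_i\Big(1+\frac{\mathrm it\cdot\sigma_i(x)}{\sqrt n}+\frac{\sigma_i(w_j)}n\Big)=\exp\big(\mathrm it\cdot y+\tfrac12t^T\Sigma t+\bar\sigma(w_j)\big)+o(1).
\]
Therefore, again uniformly,
\[
(\sigma_1\otimes\dots\otimes\sigma_n)(M_l)=\frac1L+\chi(\bar\sigma)H_l+o(1).
\]
The main term is at least $\eta/L$ if $\bar\sigma\in O$, and at least $1/(2L)$ otherwise. So (\ref{M}) is an $n$-sample measurement for all large $n$.

Put $\kappa=\chi(\rho)$. From (\ref{M}) and the equalities in (\ref{feas}),
\[
\rho^{\otimes n}(M_l)\to\kappa\pi_l(0)+\frac{1-\kappa}L,\qquad\frac1{\sqrt n}\,\partial_k\big[\rho_\theta^{\otimes n}(M_l)\big]\to\kappa\,\partial_k\pi_l(0).
\]
Hence $J^M_\theta/n$ converges, and its limit tends to $J(g)$ as $\eta\to0$. It follows that $\limsup_nnC^n_\theta(G)\le\Tr GJ(g)^{-1}$. Finally let $J(g)\to W^{-1}$ and $\epsilon\to0$.
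\end{proof}

\subsection{Absence of trade-offs}

In general, different weights $G$ call for different collective measurements. The next theorem determines when one error matrix is optimal for all of them.

\begin{thm}\label{second}
A finite-dimensional system is Jordan if and only if, for every model and every $\theta$, there is a matrix $V^*_\theta$ such that $C^\infty_\theta(G)=\Tr GV^*_\theta$ for all $G\ge0$.
\end{thm}

\begin{proof}
Suppose the system is Jordan. By (J.2), so is $(A^*,A_+^*,\rho)$. Hence $S_\rho$ is quadratic, by (\ref{jor}) and (\ref{leg}). Let $\ell_k\in A$ represent $\partial_k\rho_\theta$ in the inner product $S_\rho$, and let $\tilde J$ be the Gram matrix of the $\ell_k$. Then $\rho(\ell_k)=S_\rho(\ell_k,u)=\partial_k\rho_\theta(u)=0$. So the vectors $\sum_k(\tilde J^{-1})_{jk}\ell_k$ satisfy the equalities in (\ref{feas}), and their Gram matrix is $\tilde J^{-1}$. Any other solution differs from them by vectors orthogonal to all $\ell_k$, so its Gram matrix is at least $\tilde J^{-1}$. By Theorem \ref{coll}, $V^*_\theta=\tilde J^{-1}$ has the required property.

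Conversely, parametrize the whole interior of $K$ affinely. Then $x$ is determined by the equalities in (\ref{feas}), and it is a basis of $\ker\rho$. Theorem \ref{coll} and Lemma \ref{norm} give
\[
S_\rho(a\cdot x)=C^\infty_\theta(aa^T)=a^TV^*_\theta a .
\]
So $S_\rho$ is quadratic on $\ker\rho$, and on all of $A$ by (\ref{shift}). This holds at every interior state. By homogeneity, the cone $A_+^*$ satisfies (Q.2). Theorem \ref{rigid} and (J.2) show that the system is Jordan.
\end{proof}

\begin{cor}
For a model of strictly positive density matrices, with all joint measurements that are nonnegative on product states allowed,
\[
C^\infty_\theta(G)=\Tr G\,(\mathrm{Re}\,J^R_\theta)^{-1},\qquad(J^R_\theta)_{jk}=\tr\partial_j\rho_\theta\,\rho_\theta^{-1}\,\partial_k\rho_\theta .
\]
\end{cor}

\begin{proof}
Diagonalize $\rho$, with eigenvalues $\lambda_i$. The decompositions of $\rho$ are the families $\rho^{1/2}E_k\rho^{1/2}$, where $(E_k)$ is a measurement. By (\ref{jor}) and (\ref{leg}),
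\[
S_\rho(z)=F(I,\rho;\rho^{1/2}z\rho^{1/2})=\sum_{i,j}\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}|z_{ij}|^2 ,
\]
which is the convex roof formula of \cite{Yu}. The inverse form is
\[
\sum_{i,j}\frac{\lambda_i+\lambda_j}{2\lambda_i\lambda_j}|v_{ij}|^2=\tr v\rho^{-1}v .
\]
Hence $\tilde J=\mathrm{Re}\,J^R_\theta$ in the preceding proof.
\end{proof}

For one parameter, $J^R_\theta$ is the least Fisher information of a classical model from which the quantum model can be prepared locally \cite{Mat}. The corollary shows that all of this information can be recovered by measurements that are consistent on product states. In a direction that does not commute with $\rho_\theta$, it is strictly larger than Helstrom's information, so the measurements that approach it are not quantum measurements. Helstrom's inequality for many samples therefore depends on positivity on entangled states, even though the samples themselves are unentangled.

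\begin{thebibliography}{99}
\bibitem{HM} M. Hayashi and K. Matsumoto, Statistical model with measurement degree of freedom and quantum physics, Surikaiseki Kenkyusho Kokyuroku 1055 (1998); English translation, arXiv:quant-ph/0308150.
\bibitem{Hel} C. W. Helstrom, \emph{Quantum Detection and Estimation Theory}, Academic Press, 1976.
\bibitem{BC} S. L. Braunstein and C. M. Caves, Statistical distance and the geometry of quantum states, Phys. Rev. Lett. 72 (1994), 3439.
\bibitem{Nag} H. Nagaoka, On the parameter estimation problem for quantum statistical models (1989), reprinted in \emph{Asymptotic Theory of Quantum Statistical Inference}, World Scientific, 2005.
\bibitem{GM} R. D. Gill and S. Massar, State estimation for large ensembles, Phys. Rev. A 61 (2000), 042312.
\bibitem{YFG} K. Yamagata, A. Fujiwara and R. D. Gill, Quantum local asymptotic normality based on a new quantum likelihood ratio, Ann. Statist. 41 (2013), 2197.
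\bibitem{YCH} Y. Yang, G. Chiribella and M. Hayashi, Attaining the ultimate precision limit in quantum state estimation, Commun. Math. Phys. 368 (2019), 223.
\bibitem{Hol} A. S. Holevo, \emph{Probabilistic and Statistical Aspects of Quantum Theory}, North-Holland, 1982.
\bibitem{JNW} P. Jordan, J. von Neumann and E. Wigner, On an algebraic generalization of the quantum mechanical formalism, Ann. Math. 35 (1934), 29.
\bibitem{Woo} W. K. Wootters, Statistical distance and Hilbert space, Phys. Rev. D 23 (1981), 357.
\bibitem{CJS} F. M. Ciaglia, J. Jost and L. Schwachh\"ofer, Information geometry, Jordan algebras, and a coadjoint orbit-like construction, SIGMA 19 (2023).
\bibitem{FK} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.
\bibitem{AS} E. M. Alfsen and F. W. Shultz, \emph{Geometry of State Spaces of Operator Algebras}, Birkh\"auser, 2003.
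\bibitem{BH} H. Barnum and J. Hilgert, Strongly symmetric spectral convex bodies are Jordan algebra state spaces, arXiv:1904.03753.
\bibitem{Wal} C. Walsh, Gauge-reversing maps on cones, and Hilbert and Thompson isometries, Geom. Topol. 22 (2018), 55.
\bibitem{vdW} J. van de Wetering, Sequential product spaces are Jordan algebras, J. Math. Phys. 60 (2019), 062201.
\bibitem{AH} H. Arai and M. Hayashi, Derivation of standard quantum theory via state discrimination, New J. Phys. 26 (2024).
\bibitem{HO} H. Hanche-Olsen, JB-algebras with tensor products are C*-algebras, in Lecture Notes in Math. 1132, Springer, 1985.
\bibitem{BW} H. Barnum and A. Wilce, Local tomography and the Jordan structure of quantum theory, Found. Phys. 44 (2014), 192.
\bibitem{AYH} H. Arai, Y. Yoshida and M. Hayashi, Perfect discrimination of non-orthogonal separable pure states on bipartite system in general probabilistic theory, J. Phys. A 52 (2019), 465304.
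\bibitem{Hay} M. Hayashi, A linear programming approach to attainable Cram\'er-Rao type bounds, in \emph{Quantum Communication, Computing, and Measurement}, Plenum, 1997.
\bibitem{Mat} K. Matsumoto, Reverse estimation theory, complementarity between RLD and SLD, and monotone distances, arXiv:quant-ph/0511170.
\bibitem{Yu} S. Yu, Quantum Fisher information as the convex roof of variance, arXiv:1302.5311.
\end{thebibliography}

\end{document}
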